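# On the running time of constrained Metropolis chains for graph coloring

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every $K\ge3$, this note constructs $K$-colorable graphs with $n$ vertices and bounded degree on which the penalized single-site Metropolis chain needs $e^{cn^2}$ steps before its current state is likely to be a proper coloring. The bound holds from the uniform initial law and for every deterministic nondecreasing control sequence, the energy being the penalty alone. It is attained, up to the constant in the exponent, by a logarithmic sequence from (Yao, 2000).

*Keywords:* Constrained simulation; Metropolis algorithm; graph coloring; lower bound

## 1 Introduction and notations

Let $G=(V,\mathcal E)$ be a $K$-colorable graph with $n$ vertices, $m$ edges and degrees at most $\Delta$. Set $E=\{1,\dots,K\}^V$. A *conflict* of $x\in E$ is an edge whose two ends have the same color, and $J(x)$ is the number of conflicts. We write $E_c=\{J=0\}$ for the set of proper colorings and $\pi_c$ for the uniform law on $E_c$.

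This constraint is the illustrative example of (Yao, 2000). Following work of (Geman, 1990) on the Gibbs sampler, Yao uses Metropolis chains with energies $\beta_k[H+\lambda_kJ]$ to simulate a Gibbs law on $E_c$ or to minimize $H$ there. We take $H=0$. Both problems then have the target $\pi_c$, and only the product $\beta_k\lambda_k$ matters. We denote it simply by $\lambda_k$.

A *control sequence* is a deterministic nondecreasing sequence $(\lambda_k)_{k\ge1}$ of nonnegative numbers. It may depend on $G$ and on the time horizon. The chain $(X_k)$ is driven by independent *steps* $(v_k,\gamma_k,\zeta_k)$, uniform on $V\times\{1,\dots,K\}\times[0,1]$. Step $k$ selects the vertex $v_k$ and proposes the color $\gamma_k$ for it. The resulting coloring $y$ replaces $X_{k-1}$ if
$$\zeta_k\le \exp\{-\lambda_k[J(y)-J(X_{k-1})]^+\}.\tag{1}$$
Let $P_k$ be the kernel of this step and $P^{(j,k)}=P_{j+1}\cdots P_k$. We set $\|\mu-\mu'\|=\max_{A\subset E}|\mu(A)-\mu'(A)|$.

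Yao's Theorem 1 gives convergence to $\pi_c$ when $\lambda_k=c\log(k+1)$ and $0<c\le(n\Delta)^{-1}$. For fixed $K$ and $\Delta$, the underlying estimates yield a running time $e^{O(n^2)}$. One factor $n$ bounds the energy barriers. The other is $\log|E|$, the size of a multiplier that is sure to make $E_c$ likely at equilibrium. This is far more than the $K^n$ steps of an enumeration, and one may hope to do better with a sharper analysis or another control sequence. We show that in the worst case neither helps: for each $K\ge3$ and each large fixed $\Delta$, the order $n^2$ is exact.

Several refinements of such convergence theorems are known. Further sufficient conditions for constrained chains are derived from eigenvalue estimates in (Robini et al., 2002). The criterion of (Hajek, 1988) and the optimal exponents of (Catoni, 1992) concern a fixed instance as $k\to\infty$, and do not give the time needed for constant accuracy as $n$ grows. Finite-time upper bounds appear in (Mitra et al., 1986; Nolte and Schrader, 1999a). That bounds of this type can exceed the cost of enumeration is observed in (Aarts and Korst, 1989).

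The closest lower bound is that of (Nolte and Schrader, 1999b): on certain graphs, the expected time to hit a proper 3-coloring is exponential for every cooling scheme. See also (Sasaki and Hajek, 1988) for matchings and (Chen et al., 2025) for independent sets. These results concern first hitting times. A hitting-time bound valid for all control sequences cannot exceed $e^{O(n)}$, since the walk with $\lambda_k\equiv0$ reaches any state in that expected time. Our bound concerns the law of $X_k$ at a prescribed time, as Yao's theorems do. We know of no earlier superexponential lower bound for this chain.

The idea that many nearly optimal states can hide the optimum goes back at least to (Sasaki, 1991). We also use bounded differences (McDiarmid, 1998) and the path method of (Holley and Stroock, 1988). The main difficulty is to treat all control sequences at once, including those that alternate sudden jumps with very long pauses.

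## 2 Main steps

Fix $K\ge3$. We build a graph whose proper colorings are exponentially outnumbered by colorings with a bounded number of conflicts. A barrier of height proportional to $n$ will separate the two families.

There is a constant $\iota\in(0,1]$ such that, for every large even $N$, some 3-regular graph $\Gamma$ on $N$ points has at least $\iota\min(|S|,N-|S|)$ edges leaving each set $S$ (Bollobás, 1988). We call the points of $\Gamma$ *sites*. Let $M$ be a large multiple of $K-1$. The graph $G$ has the following parts.

1. Each site $u$ has a *core* $A_u$ of $K-1$ vertices. Two of them, $a_u$ and $a'_u$, form its *pair*.
2. Each site $u$ has a *bath* $B_u$ of $M$ vertices, each adjacent to $a_u$ and $a'_u$ only.
3. For each ordered pair $(u,v)$ of adjacent sites and each two-element set $\{b,b'\}\subset A_v$, there is a *link* with *source* $u$. Its vertices are $d_0,\dots,d_{K-1}$ and $g_1,\dots,g_{K-1}$. Every $d_i$ is adjacent to all of $A_u$, and the $g_i$ form a clique. The remaining edges of the link are $d_0b$, $g_1b$, the edges $d_ig_i$ for $i\ge1$, and the edges $g_ib'$ for $i\ge2$.
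4. The core of one site $o$ is made into a clique.

Let $L$ be the total number of edges in the links with a given source. Note that the clique $A_o$ has at most $L$ edges. Let $D$ be the largest number of neighbors that a core vertex has outside its bath. Both $L$ and $D$ depend only on $K$, and all degrees are at most $M+D$. Given $n$, we take the largest even $N$ that uses at most $n$ vertices, and complete $G$ with isolated vertices.

A site is *rainbow* if its core carries $K-1$ distinct colors. It is *merged* if $a_u$ and $a'_u$ have the same color; a merged site is not rainbow. Let $R(x)$ be the number of rainbow sites.

**Lemma 1**

(a) *If a link has a conflict and its source is not rainbow, then $J$ can be strictly lowered by at most two recolorings of vertices of the link, neither of which increases $J$.*

(b) *For all $x$, we have $J(x)\ge\iota\min(R(x),N-R(x))$.*

(c) *$E_c$ is nonempty, and $R=N$ on $E_c$.*

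**Proof.** (a) At least two colors are absent from $A_u$, and $d_i$ has one neighbor outside $A_u$. So $d_i$ can always be given a color used by none of its neighbors. This settles the case where some $d_i$ is in conflict.

Otherwise some $g_i$ is in conflict. It has exactly $K$ neighbors. If they miss a color, give that color to $g_i$. If not, they carry each color once. We then give $g_i$ the color of $d_i$, which leaves $J$ unchanged, and recolor $d_i$.

(b) Consider a link without conflict whose source is rainbow. All the $d_i$ have the color $\gamma$ missing from the source. Hence $x(b)\ne\gamma$, and the $g_i$ use all colors other than $\gamma$. Some $g_i$ with $i\ge2$ therefore has the color $x(b)$, so that $x(b')\ne x(b)$. It follows that each edge of $\Gamma$ from a rainbow site to a non-rainbow site carries a link with a conflict. Distinct links have no common edge.

(c) Color each core with $1,\dots,K-1$, and give the color $K$ to all baths and all $d_i$. In each link give $g_1$ the color of $b'$, and give the other $g_i$ the remaining colors below $K$. This coloring is proper. In any proper coloring $o$ is rainbow, so (b) forces $R=N$. ■

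Permutations within the baths are automorphisms of $G$. Let $\bar E$ be the set of orbits of $E$ under these permutations. An orbit $z$ records the colors outside the baths and the number of vertices of each color in each bath. Its cardinality $\nu(z)$ is a product of $N$ multinomial coefficients. The orbit $\bar X_k$ of $X_k$ is a Markov chain whose kernel $\bar P_k$ is reversible for $w_{\lambda_k}$, where
$$w_\lambda(z):=\nu(z)\,(K-1)^{-MN}e^{-\lambda J(z)} .$$

Choose an integer $T\ge3$ such that, for large $n$, a given vertex is selected at least twice in $(T-2)n$ steps with probability at least $1-1/(10K)$. Set
$$\sigma=\frac1{2^{13}K^2T},\qquad \lambda_*=\frac{\sigma M}{2D},\qquad \Lambda=\frac{50L}{\iota},\qquad \delta=\frac{\iota}{4(\Lambda+9)},\qquad h=\delta N .$$
We take $M$ large in terms of $K$, and then $N$ large in terms of $K$ and $M$. The symbol $o(1)$ refers to $M\to\infty$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-cN}$, where $c>0$ depends only on $K$ and $M$. All estimates are uniform in the control sequence.

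The chain is *trapped at time $s$* if
$$\lambda_s\ge\lambda_*,\qquad R(X_s)<N/2,\qquad w_{\lambda_s}(\bar X_s)\ge e^{-\lambda_sh}.\tag{2}$$
Let $t_*$ be the number of $k\ge1$ with $\lambda_k\le\lambda_*$. The lower bound will follow from two conditions.

**(T1)** If $X_0$ is uniform and $t_*<\infty$, the chain is trapped w.h.p. at some deterministic time $t_1\le t_*+C_1n$. Here $C_1$ is an integer depending only on $K$ and $M$.

**(T2)** If the chain is in a trapped state at time $s$, and $s\le k\le e^{\Lambda\delta N^2}$, then $R(X_k)<N/2$ w.h.p.

## 3 Condition (T1) on entering the trap

We begin with a standard concentration estimate. To *erase* a step is to replace it by one that does nothing. The functions below are also defined on sequences containing erased steps.

**Lemma 2** *Let $f$ be a function of at most $tn$ steps, and let $W\subset V$. Suppose that erasing a step changes $f$ by at most $C$, and does not change $f$ if the selected vertex is outside $W$. Then for $0\le x\le2Ct|W|$,*
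$$\mathbb P(|f-\mathbb Ef|\ge x)\le2\exp\{-x^2/(4C^2t|W|)\}.$$

**Proof.** Let $\mathcal F_i$ be generated by the first $i$ steps, and let $f^{(i)}$ be $f$ with step $i$ erased. Put $Y_i=\mathbb E[f-f^{(i)}\mid\mathcal F_i]$. The Doob martingale of $f$ has increments $Y_i-\mathbb E[Y_i\mid\mathcal F_{i-1}]$, and $|Y_i|\le C\,1_{\{v_i\in W\}}$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{\theta(f-\mathbb Ef)}\le e^{\theta^2C^2t|W|}$ for $|\theta|\le1/C$. Take $\theta=\pm x/(2C^2t|W|)$. ■

We shall often use the following *counting principle*. Consider a family of events concerning $O(n)$ steps, each determined by the steps that select a vertex of its own subset of $V$. Suppose that the number of these subsets containing any given vertex is bounded independently of $N$. Then, for any $\eta>0$ independent of $N$, the number of events that occur is w.h.p. within $\eta N$ of its mean. This is Lemma 2 with $W=V$.

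At a given site, let $M_\gamma$ be the number of bath vertices of color $\gamma$. If the site is merged with color $\alpha$, its *margin* is $\min_{\gamma\ne\alpha}(M_\gamma-M_\alpha)$. The site is *locked* if it is merged with margin at least $M/(4K)$. It is *mixed* if $M_\gamma\ge\sqrt M$ for all $\gamma$. A *round* is a block of $Tn$ consecutive steps during which $\lambda_k\ge1$.

**Lemma 3** *There is $\rho\in(0,1)$, depending only on $K$, with the following property. Fix a round and the state at its start. For each site $u$ there is an event $\mathcal A_u$, determined by the steps that select a vertex of $B_u\cup\{a_u,a'_u\}$, on which $u$ is locked at the end of the round. Moreover:*

(a) *If $u$ starts locked, then $\mathbb P(\mathcal A_u)\ge1-e^{-\sigma M}$, and on $\mathcal A_u$ the pair never changes color.*

(b) *If $u$ starts unlocked and mixed, then $\mathbb P(\mathcal A_u)\ge\rho$.*

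(c) *If $u$ starts unlocked and $\lambda_k\le\lambda_*$ throughout the round, then $\mathbb P(\mathcal A_u)\ge\rho_*:=\rho e^{-\sigma M/2}$.*

**Proof.** The *frozen bath* is the process on $B_u$ driven by the same steps, with the colors of the pair held fixed. It agrees with the true bath until the pair changes.

*Step 1: the frozen bath of a merged site.* Let the pair have color $\alpha$, and let $\gamma\ne\alpha$. A bath vertex accepts every proposal other than $\alpha$. It accepts a change to $\alpha$ with probability at most $e^{-2}$.

Condition on the selected vertices. After at least one selection, a bath vertex has color $\gamma$ with probability at least $1/K$, and color $\alpha$ with probability at most $1/K$. After at least two, it has color $\alpha$ with probability at most $K^{-1}(K^{-1}+e^{-2})\le1/(2K)$.

Let $p_0,p_1,p_2$ be the probabilities that a given vertex is selected zero times, once, and at least twice in $j$ steps. Note that $p_1\le1/2$. If $y$ is the initial value of $M_\gamma-M_\alpha$, then after $j$ steps
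$$\mathbb E(M_\gamma-M_\alpha)\ge p_0\,y+p_2M/(2K).$$
For $j\ge(T-2)n$ this is at least $3M/(8K)$, whatever $y$ is. For $y\ge M/(4K)$ it is at least $M/(8K)$, whatever $j$ is. Apply Lemma 2 with $C=2$, $W=B_u$ and $x=M/(16K)$. For each fixed $j\le Tn$, except with probability $2Ke^{-2\sigma M}$, the margin of the frozen bath after $j$ steps is at least
$$\frac M{4K}\ \text{ if } j\ge(T-2)n,\qquad\qquad \frac M{16K}\ \text{ if the site starts locked.}\tag{3}$$

*Step 2: locked sites.* Let $\mathcal A_u$ require that the frozen bath ends with margin at least $M/(4K)$. Let it also require that, at each step $k$ selecting the pair, the frozen bath has margin at least $M/(16K)$ and $\zeta_k>e^{D-M/(16K)}$. Changing a color of the pair would then raise $J$ by at least $M/(16K)-D$, and is rejected by (1). Each step selects the pair with probability $2/n$, independently of the past. So $\mathcal A_u$ fails with probability at most
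$$2Ke^{-2\sigma M}+2T\big(2Ke^{-2\sigma M}+e^{D-M/(16K)}\big)\le e^{-\sigma M}.$$

*Step 3: unlocked sites.* Let $\alpha,\alpha'$ be the colors of $a_u,a'_u$. The *merging move* gives $a_u$ the color $\alpha'$ if $M_\alpha\ge M_{\alpha'}$, and gives $a'_u$ the color $\alpha$ otherwise. Put $Y=|M_\alpha-M_{\alpha'}|$ if $\alpha\ne\alpha'$, and $Y=D$ if $\alpha=\alpha'$. The merging move changes $J$ by at most $D-Y$.

Number the steps from the start of the round, and let $Y_j$ be the value of $Y$ in the frozen bath just before step $j$. Let $\mathcal A_u$ be the disjoint union, over $n<j\le2n$, of the events on which:

- step $j$ is the only step of the round that selects the pair;
- it proposes the merging move, and $\zeta_j\le\exp\{-\lambda_j[D-Y_j]^+\}$;
- the bath, frozen from then on at the merged color, ends with margin at least $M/(4K)$.

Put $\rho_0=e^{-3T}\le(1-2/n)^{Tn}$. By (3), given the first $j$ steps, the requirements on the later steps hold with probability at least $\rho_0-2Ke^{-2\sigma M}\ge\rho_0/2$. Hence
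$$\mathbb P(\mathcal A_u)\ge\frac{\rho_0}{2K}\min_{n<j\le2n}\mathbb E\Big[e^{-\lambda_j[D-Y_j]^+};\ \text{the pair is not selected before } j\Big].$$
In case (c) the expectation is at least $\rho_0e^{-\lambda_*D}=\rho_0e^{-\sigma M/2}$. In all cases it is at least $\rho_0-\mathbb P(Y_j<D)$. Thus $\rho=\rho_0^2/(4K)$ will do, once we show that $\mathbb P(Y_j<D)=o(1)$ for a mixed site with $\alpha\ne\alpha'$.

Fix a set $W$ of $\lceil\sqrt M\rceil$ bath vertices of initial color $\alpha$. In the frozen bath each of them accepts its first proposal. Let $Z$ count those that are selected exactly once before step $j$, with a proposal in $\{\alpha,\alpha'\}$. Then $\mathbb EZ\ge2e^{-3}|W|/K$, and by Lemma 2 we have $Z\ge\mathbb EZ/2$ with probability $1-o(1)$.

Now condition on everything except which of $\alpha,\alpha'$ was proposed to these $Z$ vertices. Then $M_\alpha-M_{\alpha'}$ is a constant plus a sum of $Z$ independent symmetric signs. It lies in $(-D,D)$ with probability at most $2D/\sqrt Z$, which is $o(1)$ when $Z\ge\mathbb EZ/2$. ■

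Fix $\varepsilon>0$ and then an integer $r_0$ such that
$$(3L+1)\varepsilon\le\frac\delta2,\qquad 6\varepsilon\log K\le\frac{\lambda_*\delta}{4M},\qquad (1-\rho)^{r_0}\le\frac\varepsilon4,\qquad e^{-r_0T/2}\le\varepsilon .\tag{4}$$
Both can be chosen in terms of $K$ alone, since $\lambda_*/M$ does not depend on $M$. Put $r_1=\lceil M/\rho_*\rceil$.

**Lemma 4** *Let $X_0$ be uniform and $t_*<\infty$. There is a deterministic $t'\in[t_*,\,t_*+(r_0+r_1)Tn]$ such that, w.h.p., at most $\varepsilon N$ sites are unlocked at each of the times $t'+iTn$, $0\le i\le M^2$.*

**Proof.** Let $U$ and $U'$ be the numbers of unlocked sites at the start and end of a round. Let $Q$ be the number of sites that are not mixed at its start. Put $\eta=3e^{-\sigma M}$. By Lemma 3 and the counting principle, from any starting state we have w.h.p.
$$U'\le U+\eta N,\qquad U'\le(1-\rho)U+\rho Q+\eta N,\tag{5}$$
$$U'\le(1-\rho_*)U+\eta N\quad\text{if }\lambda_k\le\lambda_*\text{ throughout the round.}\tag{6}$$
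We use these only for a number of rounds independent of $N$. Note that $\eta/\rho_*=o(1)$ and $(r_1+M^2)\eta=o(1)$. Let $t_0$ be the number of $k\ge1$ with $\lambda_k\le1$.

*Case 1: $t_*-t_0\ge r_1Tn$.* Take $t'=t_*$ and apply (6) to the $r_1$ rounds ending at $t_*$. At most $(e^{-M}+\eta/\rho_*)N$ sites are then unlocked. The first inequality of (5) handles the next $M^2$ rounds.

*Case 2: $t_*-t_0<r_1Tn$.* We first show that, w.h.p., $Q\le\varepsilon N/4$ in each of the $r_0$ rounds following $t_0$.

Call a bath vertex *idle* if it is not selected in these rounds. This has probability at least $2\theta$, where $\theta=e^{-2r_0T}/2$. By Lemma 2, a bath has at least $\theta M$ idle vertices with probability $1-o(1)$. By the counting principle, w.h.p. this holds for all but $\varepsilon N/8$ baths.

Condition on all the selected vertices. Mark a bath vertex with the color $\gamma$ if the last step $k\le t_0$ selecting it has $\gamma_k=\gamma$ and $\zeta_k\le e^{-2}$. If no step $k\le t_0$ selects it, mark it with its initial color. A marked vertex has the color of its mark at time $t_0$, because its degree is 2 and $\lambda_k\le1$.

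Different vertices are marked independently, and each color has probability at least $e^{-2}/K$. So a bath with at least $\theta M$ idle vertices has, with probability $1-o(1)$, at least $\sqrt M$ idle vertices with each mark. Such a site stays mixed during all $r_0$ rounds. These events are independent over sites, and Hoeffding's inequality gives the bound on $Q$.

By (4) and (5), at most $(\varepsilon/2+\eta/\rho)N$ sites are unlocked after the $r_0$ rounds. Take $t'=t_0+(r_0+r_1)Tn$, and apply the first inequality of (5) to the next $r_1+M^2$ rounds. ■

**Proposition 1** *Condition (T1) holds.*

**Proof.** Let $t_1=t'+M^2Tn$, and consider the $M^2$ rounds between $t'$ and $t_1$. During them $\lambda_k>\lambda_*$. By Lemma 4, w.h.p. $R\le\varepsilon N$ at the start and end of each.

Call a step *exceptional* if $\zeta_k\le e^{-\lambda_*}$. Only exceptional steps can increase $J$. Their expected number is $M^2Tne^{-\lambda_*}$, so w.h.p. there are at most $\varepsilon N/(M+D)$ of them. The increases of $J$ then add up to at most $\varepsilon N$.

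*The number of conflicts.* A *piece* is a bath vertex with its two edges, or a link. It is *repairable* if it has a conflict and is not a link with rainbow source. For a repairable piece, fix one or two recolorings of its vertices that do not increase $J$, the last of which lowers it. They exist by Lemma 1(a) for a link, and because $K\ge3$ for a bath vertex.

Suppose that a round starts with $R\le\varepsilon N$ and $J\ge3L\varepsilon N$. At most $L(R+1)$ conflicts lie outside repairable pieces, and a piece has at most $L$ edges. So at least $\varepsilon N$ pieces are repairable.

A piece and the cores adjacent to it have fewer than $4K$ vertices. Consider the event that, among the first $n$ steps of the round, those selecting one of these vertices propose exactly the fixed recolorings, in order. Its probability is at least some $\rho'>0$ depending only on $K$. On this event, a step in the piece lowers $J$. By the counting principle, the round contains w.h.p. at least $\rho'\varepsilon N/2$ steps that lower $J$.

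This cannot happen in all $M^2$ rounds, since the total number of such steps is at most $m+\varepsilon N\le(2M+L+1)N$. Hence some round starts with $J<3L\varepsilon N$, and w.h.p.
$$J(X_{t_1})\le(3L+1)\varepsilon N\le h/2.\tag{7}$$

*The size of the orbit.* Consider the last $r_0$ rounds. Call a site *steady* if it is locked at their start, $\mathcal A_u$ occurs in each of them, and no exceptional step selects its bath. By Lemma 3(a) and the counting principle, w.h.p. all but $3\varepsilon N$ sites are steady. In a steady site of color $\alpha$, each bath vertex ends with the last color other than $\alpha$ proposed to it in these rounds, if there is one.

At a site that starts these rounds locked with color $\alpha$, count the bath vertices for which this last proposal is a given $\gamma\ne\alpha$. By (4), the count has mean at least $(1-\varepsilon)M/(K-1)$. By Lemma 2, all $K-1$ counts are at least $(1-2\varepsilon)M/(K-1)$ with probability $1-o(1)$. The counting principle now shows that, w.h.p., all but $4\varepsilon N$ baths end with at least this many vertices of each of $K-1$ colors.

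The multinomial coefficient of such a bath is at least $(K-1)^{(1-2\varepsilon)M}(M+1)^{-K}$. Using (4) again,
$$\nu(\bar X_{t_1})(K-1)^{-MN}\ge K^{-6\varepsilon MN}(M+1)^{-KN}\ge e^{-\lambda_*h/2}.$$
Together with (7), this gives (2). ■

## 4 Condition (T2) on staying in the trap

The height of the barrier is not enough to prove (T2): at moderate values of $\lambda_k$, the chain has time to cross it very often. We show that a short pause of the control sequence does not allow a crossing, while a long pause first leads the chain to orbits of very large weight.

Let $F\subset\bar E$ consist of the orbits in which all sites are merged, no link has a conflict, and each bath is divided equally among the $K-1$ colors not used by its pair.

**Lemma 5** *Let $\lambda\ge\lambda_*$.*

(a) *$|\bar E|\le e^{\lambda_*h/4}$. If $\lambda\le N+1$, then $w_\lambda\ge e^{-\lambda_*h/4}$ on $F$.*

(b) *For all $z$, we have $w_\lambda(z)\le\exp\{-\lambda J(z)/2-\lambda_*R(z)\}$.*

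(c) *If $R(z)<N/2$ and $w_\lambda(z)\ge e^{-9\lambda h}$, then a path of single recolorings leads from $z$ to $F$, along which $w_\lambda\ge e^{-28L\lambda h/\iota}$.*

**Proof.** (a) There are at most $\ell N$ vertices outside the baths, with $\ell$ depending only on $K$. Hence $|\bar E|\le K^{\ell N}(M+1)^{KN}$. On $F$ we have $J\le L$, so $w_\lambda\ge(M+1)^{-KN}e^{-\lambda L}$. Both claims follow because $\lambda_*h/N$ grows linearly with $M$.

(b) Suppose that $j$ vertices of a bath are in conflict. Its multinomial coefficient is at most $(2M)^j(K-1)^M$, and at most $(2M)^j(K-2)^M$ if the site is rainbow. Now use $2M\le e^{\lambda/2}$ and $((K-2)/(K-1))^M\le e^{-M/K}\le e^{-\lambda_*}$.

(c) First give each bath vertex in conflict a color unused by its pair. Each such move lowers $J$ and divides $\nu$ by at most $M$, so it increases $w_\lambda$.

Next merge the sites one at a time, by giving $a'_u$ the color of $a_u$. This keeps the baths free of conflicts, preserves $\nu$ and creates no rainbow site. Before the first merging and after each one, use Lemma 1(a) to clear all links whose source is not rainbow. After each clearing $J\le L(R(z)+1)$, and a merging adds at most $D$ to $J$.

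Finally balance each bath. This can be done without changing $J$ or lowering $\nu$.

Along the whole path $w_\lambda\ge w_\lambda(z)\exp\{-\lambda(LR(z)+L+D)\}$. By (b) we have $J(z)\le18h$, so $R(z)\le18h/\iota$ by Lemma 1(b). The claim follows for large $N$. ■

The next lemma allows arbitrary increases of $\lambda_k$. Its survival probabilities are truncated versions of the weights of annealed importance sampling (Neal, 2001).

**Lemma 6** *Let the chain be in a trapped state at time $s$. Using independent extra randomness, one can kill it, with total probability at most $e^{-\lambda_*h}$, in such a way that for all $j\ge s$ and $z\in\bar E$,*
$$\mathbb P(\text{alive at time } j,\ \bar X_j=z)\le e^{6\lambda_jh}\,w_{\lambda_j}(z).\tag{8}$$

**Proof.** Set $\phi_j=\exp\{\lambda_sh+6h(\lambda_j-\lambda_s)\}\,w_{\lambda_j}$. By (2), the law at time $s$ is at most $\phi_s$. Just before step $j$, kill the chain at state $z$ with probability $[1-\phi_j(z)/\phi_{j-1}(z)]^+$. Since $\phi_j\bar P_j=\phi_j$, induction shows that the surviving law at time $j$ is at most $\phi_j$. This gives (8).

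The total probability of killing is at most $\sum_z\sum_{j>s}[\phi_{j-1}(z)-\phi_j(z)]^+$. The sequence $\phi_j(z)$ is nondecreasing if $J(z)\le6h$ and nonincreasing otherwise. By Lemma 5, the sum is therefore at most
$$\sum_{z:\,J(z)>6h}\phi_s(z)\le|\bar E|\,e^{\lambda_sh-3\lambda_sh}\le e^{-\lambda_*h}.\qquad■$$

For $f\ge0$, reversibility and $J\le m$ give the inequality between measures
$$(fw_{\lambda_{j-1}})\bar P_j\le e^{m(\lambda_j-\lambda_{j-1})}\,(\bar P_jf)\,w_{\lambda_j}.\tag{9}$$
Over a period in which $\lambda_j$ rises by at most $1/m$, the exponential factors multiply to at most $e$. Let $\Omega=\{z:R(z)<N/2\}\setminus F$.

**Lemma 7** *Let $\lambda=\lambda_r\ge\lambda_*$ and $t=\lceil e^{\Lambda\lambda h}\rceil$, and suppose that $\lambda_{r+t}\le\lambda+1/m$. Start the chain at time $r$ from a measure bounded by $e^{6\lambda h}w_\lambda$. Then the trajectories that lie in $\Omega$ at all times $r,\dots,r+t$ have mass at most $e^{-\lambda h}$.*

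**Proof.** Put $f_r=1_\Omega$ and $f_j=1_\Omega\,\bar P_jf_{j-1}$, so that $0\le f_j\le1$. By (9), the mass that has stayed in $\Omega$ up to time $j\le r+t$ is at most
$$e^{1+6\lambda h}\sum_zf_j(z)w_\lambda(z).\tag{10}$$

Let $\|\cdot\|_j$ be the norm of $L^2(w_{\lambda_j})$, and let
$$\mathcal D_j(f)=\frac12\sum_{z,z'}w_{\lambda_j}(z)\bar P_j(z,z')\,(f(z)-f(z'))^2 .$$
Since $\bar P_j(z,z)\ge1/K$, each eigenvalue $x$ of $\bar P_j$ satisfies $1-x^2\ge(2/K)(1-x)$. As the weights are nonincreasing in $j$,
$$\|f_j\|_j^2\le\|f_{j-1}\|_{j-1}^2-\frac2K\,\mathcal D_j(f_{j-1}).$$
By Lemma 5(b), $w_\lambda\le1$, so $\|f_r\|_r^2\le|\bar E|$. Hence some $j\in(r,r+t]$ has $\mathcal D_j(f_{j-1})\le K|\bar E|/(2t)$.

Let $z\in\Omega$ satisfy $w_\lambda(z)\ge e^{-9\lambda h}$. Take the path of Lemma 5(c) and remove its loops. For consecutive points $y,y'$ of the path, reversibility gives
$$w_{\lambda_j}(y)\bar P_j(y,y')\ge\frac{\min(w_\lambda(y),w_\lambda(y'))}{eKn},$$
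because one of the two moves between them does not increase $J$. The function $f_{j-1}$ vanishes at the end of the path. By the Cauchy–Schwarz inequality and the choice of $\Lambda$,
$$f_{j-1}(z)^2\le|\bar E|\cdot eKn\,e^{28L\lambda h/\iota}\cdot\frac{K|\bar E|}{2t}\le e^{-18\lambda h}.$$
Thus $f_{j-1}w_\lambda\le e^{-9\lambda h}$ at these points, and trivially at all others. At time $j-1$, the bound (10) is then at most $|\bar E|e^{1-3\lambda h}\le e^{-\lambda h}$. ■

**Proposition 2** *Condition (T2) holds.*

**Proof.** Divide the times in $(s,k]$ into *stages* according to the value of $\lfloor m\lambda_j\rfloor$. For a stage with first time $r$, put $t=\lceil e^{\Lambda\lambda_rh}\rceil$. Its times up to $r+t$ are called *early*. The stage is *long* if it contains $r+t$. A long stage has $\lambda_r\le N$, because $k\le e^{\Lambda Nh}$. So there are at most $mN+1$ long stages.

The *checkpoints* are $s$ and the last times of the long stages. Suppose that the chain is trapped at a checkpoint, and apply Lemma 6 from there.

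If $R(z)=N/2$, then $J(z)\ge\iota N/2=2(\Lambda+9)h$. By (8) and Lemma 5,
$$\mathbb P(\text{alive at time } j,\ R(X_j)=N/2)\le e^{-(\Lambda+2)\lambda_jh}.$$
The stage with $\lfloor m\lambda_r\rfloor=i$ has at most $3e^{\Lambda\lambda_rh}$ early times. They contribute at most $3e^{-2\lambda_rh}\le3e^{-\lambda_*h}e^{-ih/m}$. Summing over $i$, the probability of being alive with $R=N/2$ at some later early time is at most $3(1+m/h)e^{-\lambda_*h}$.

One step changes $R$ by at most one. So w.h.p. $R$ stays below $N/2$ up to the last early time of the next long stage, or up to time $k$ if there is no such stage.

If there is a next long stage, apply Lemma 7 to the surviving law at its first time. It follows that w.h.p. the chain visits $F$ during this stage. Let $s'$ be the last time of the stage. Given the time and place of the first such visit, (9) and Lemma 5(a) bound the law of $\bar X_{s'}$ by $e^{1+\lambda_*h/4}w_{\lambda_{s'}}$. By Lemma 5(b), every orbit that violates (2) at time $s'$ has weight at most $e^{-\lambda_*h}$. So the conditional probability of not being trapped at $s'$ is at most
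$$e^{1+\lambda_*h/4}\,|\bar E|\,e^{-\lambda_*h}\le e^{1-\lambda_*h/2}.$$

Thus a chain trapped at one checkpoint is w.h.p. trapped at the next. From the last checkpoint, $R$ stays w.h.p. below $N/2$ until time $k$. A union bound over the at most $mN+2$ checkpoints ends the proof. ■

## 5 Main results

We can now state the lower bound and the upper bound that it matches.

**Theorem 1** *For each $K\ge3$ there are constants $\Delta_0$ and $c>0$ with the following property. For every large $n$, there is a $K$-colorable graph with $n$ vertices and degrees at most $\Delta_0$ on which the chain (1), started from the uniform law and run with any deterministic nondecreasing control sequence, satisfies*
$$\mathbb P(X_k\in E_c)\le e^{-cn}\qquad\text{for each }1\le k\le e^{cn^2}.$$
*In particular, $\sup_\mu\|\mu P^{(0,k)}-\pi_c\|\ge1-e^{-cn}$ for these $k$.*

**Proof.** Take the graph of Section 2, with $M$ fixed and large, and $\Delta_0=M+D$. The ratio $n/N$ is bounded.

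Fix $k\le e^{cn^2}$, and replace $\lambda_j$ by $\max(\lambda_k,N)$ for all $j>k$. This does not change the law of $X_k$, and now $t_*\le k$. Put $k'=k+C_1n$. If $c$ is small enough, then $t_1\le k'\le e^{\Lambda\delta N^2}$. By (T1), (T2) and Lemma 1(c), w.h.p. $X_{k'}\notin E_c$.

On the other hand, a coloring that is proper at time $k$ stays proper until time $k'$ with probability at least $1-C_1ne^{-N}\ge1/2$. Hence $\mathbb P(X_k\in E_c)\le2\,\mathbb P(X_{k'}\in E_c)$. The result follows after decreasing $c$. ■

The upper bound is a direct quantitative form of Yao's argument.

**Theorem 2** *Let $K\ge3$, and let $G$ be a $K$-colorable graph with $n\ge2$ vertices and degrees at most $\Delta$, where $\Delta\ge1$ is an integer. With $\lambda_k=(2n\Delta)^{-1}\log(k+1)$,*
$$\sup_\mu\|\mu P^{(0,k)}-\pi_c\|\le2K^{-n}\qquad\text{for all }k\ge2K^{4\Delta n^2}.$$

**Proof.** Put $k_0=K^{4\Delta n^2}$, and let $\pi'$ be the law proportional to $e^{-\lambda_{k_0}J}$. Since $P_j$ preserves $e^{-\lambda_jJ}$, induction gives
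$$e^{-\lambda_{k_0}J}P^{(k_0,k)}\ge e^{-\lambda_kJ}\ge1_{E_c}.$$
Therefore $\|\pi'P^{(k_0,k)}-\pi_c\|\le1-\pi'(E_c)\le K^ne^{-\lambda_{k_0}}\le K^{-n}$.

As in Lemma 3 of (Yao, 2000), recoloring the vertices in turn shows that
$$P^{(j,j+n)}(x,y)\ge(Kn)^{-n}(2k_0+1)^{-1/2}\qquad\text{for } j+n\le2k_0 .$$
Each such block of $n$ steps contracts total variation by a factor at most $1-n^{-n}(2k_0+1)^{-1/2}$. The $\lfloor k_0/n\rfloor$ blocks following $k_0$ thus contract it by a factor at most $\exp\{-\sqrt{k_0}/(4n^{n+1})\}\le K^{-n}$. Apply this to $\mu P^{(0,k_0)}$ and $\pi'$. ■

Let $\tau(G)$ be the least $k\ge1$ for which some control sequence achieves $\sup_\mu\|\mu P^{(0,k)}-\pi_c\|\le1/2$. For fixed $K\ge3$ and $\Delta\ge\Delta_0$, the two theorems give
$$\max_G\tau(G)=e^{\Theta(n^2)},$$
where $G$ ranges over the $K$-colorable graphs with $n$ vertices and degrees at most $\Delta$.

The assumption $K\ge3$ is needed. With two colors, the set of conflicts determines a coloring up to exchanging the colors in each component. Hence $\sum_xe^{-\lambda J(x)}\le|E_c|(1+e^{-\lambda})^m$, and the proof of Theorem 2 with $k_0=n^{8\Delta n}$ gives $\tau(G)\le e^{O(\Delta n\log n)}$.

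We have not determined how the exponent depends on $\Delta$, nor whether Theorem 1 remains true for control sequences that are allowed to decrease.
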